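# MEMORIZATION IS SLOW LEARNING UNDER TEACHER LABELS: A PER-EXAMPLE LAW FOR TRAINING TIME AND SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Examples that a network learns late tend to be the ones it memorizes, and cumulative sample loss (CSL) is used as a memorization proxy on this basis. We prove a two-sided law behind this observation. Follow one example along two curves: its prediction during a single run on the full dataset, and its held-out prediction from models trained to convergence on random subsamples of growing size. For kernel gradient flow with square loss, the expected squared gap between the curves, integrated over the logarithm of the sample size, is at most $B(1.08+\log(1/\rho))$. Here the features have norm at most one, each lies at squared distance at least $\rho$ from the span of the others, and the second moment of the labels is at most $B$ times the kernel. The inputs are otherwise arbitrary, and the bound holds for every example.

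For infinitely wide ReLU networks of fixed depth, on $n$ well-separated inputs labelled by a shallower random teacher, the bound is $O(\log\log n)$, while the curves extend over $\log n$ scales. A similar law holds for noisy binary labels from an arbitrary random teacher, when both curves come from ideal Bayesian learners. Neither hypothesis can be dropped. The leading term $\log(1/\rho)$ is optimal, and with adversarial labels the examples learned first can be exactly the memorized ones.

## 1 INTRODUCTION

An example is memorized if the model predicts it correctly only when it is in the training set (Feldman, 2020). Measuring this takes many training runs on subsamples (Feldman & Zhang, 2020). Jiang et al. (2021) found that the speed at which an example is learned in one run predicts the outcome of such experiments across sample sizes. Anonymous (n.d.), the starting point of this paper, proposes CSL as a proxy and argues that CSL, learning time and memorization are linearly related.

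It is not obvious why this should be so. Learning time describes an optimizer that sees all the data, including the example itself. Memorization describes converged models that never saw the example. A one-sided bound does not explain their agreement, since it allows one quantity to be large while the other is small. A statement about average loss does not say which examples are affected.

We show that, under explicit hypotheses, the two experiments trace nearly the same curve for each example:

$$\text{prediction at time } t \text{ on all the data}\;\approx\;\text{held-out prediction from a fraction } p=\tfrac{t}{1+t}\text{ of the data}.$$

The approximation fails only on a set of sample sizes of bounded logarithmic length. Our contributions are:

- We prove this law for kernel gradient flow with square loss, for every example, when the features are distinct and the labels are typical for the kernel, as defined in Section 2 (Theorem 4.1). Two-sided relations between learning time, CSL and subsampled memorization follow (Theorem 4.2).
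- We verify the hypotheses for infinitely wide ReLU networks with separated inputs and random teachers (Theorem 4.3). We also allow the full-data run to use small-step SGD or, on average over examples, a tangent kernel that moves by a bounded factor (Theorem 4.4).
- For binary labels from any random teacher with label noise, we prove the law for ideal Bayesian training. No network trained with the same injected noise has smaller expected squared error on any example (Theorem 4.5).
- We show that both hypotheses are needed. For arbitrary labels, total CSL and total memorization remain comparable, but the ranking of examples can be reversed (Theorems 5.1 and 5.2).

## 2 NOTATION AND BACKGROUND

**Notation.** The dataset has $n$ feature vectors $x_i$ with $\|x_i\|\le1$, and labels $y\in\mathbb R^n$. The matrix $X$ has rows $x_i$, and $K=XX^\top$, $H=X^\top X$. We write $\preceq$ for the positive semidefinite order. Logarithms are natural.

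**Training Curve.** Gradient flow on $\frac12\sum_j(\langle w,x_j\rangle-y_j)^2$, started at zero, has predictions $f_t=(I-e^{-tK})y$. The cumulative sample loss is
$$\mathrm{CSL}_i(t)=\int_0^t (y_i-f_s(i))^2\,ds.$$

**Held-Out Curve.** Let $S_p$ contain each example independently with probability $p$, independently of the labels. Let $g_p(i)$ be the prediction at $x_i$ after training to convergence on $S_p\setminus\{i\}$. This model is the minimum-norm interpolant. Its held-out loss is $\mathrm{HL}_p(i)=\mathbb E_S(y_i-g_p(i))^2$.

**Memorization.** An interpolant is correct on its own training set. For labels $\pm1$, the subsampled score of Feldman & Zhang (2020), with independent sampling, is therefore
$$\mathrm{mem}_p(i)=\Pr_S[\,y_i\,g_p(i)\le0\,].$$

**$\rho$-Distinct Features.** The features are $\rho$-distinct if each $x_j$ has squared distance at least $\rho>0$ from the span of the others. The condition $K\succeq\rho I$ is sufficient.

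**$B$-Typical Labels.** The labels are $B$-typical if $\mathbb E[yy^\top]\preceq BK$. A Gaussian teacher $y\sim N(0,K)$ has $B=1$. A fixed target is typical with $B$ equal to its squared kernel norm. Theorem 4.3 gives examples with binary labels.

## 3 RELATED WORK

Anonymous (n.d.) and Ravikumar et al. (2025) state inequalities between CSL and memorization under stability assumptions, with additive offsets. Sule et al. (2026) bound memorization in diffusion models by loss curvature. Dorseuil et al. (2026) relate per-example membership risk to leverage in linear models. The across-size question that we study comes from the experiments of Jiang et al. (2021).

The idea that training time acts like sample size appears in the deep bootstrap of Nakkiran et al. (2021). Bordelon et al. (2020) describe how kernel modes are learned as the sample grows. Ghosh et al. (2022) compare training on a sample with training on the population for high-dimensional symmetric designs. Gradient flow is close to ridge regression (Ali et al., 2019). Ridge regression in turn equals an average of interpolants, exactly under determinantal sampling (Dereziński et al., 2020) and asymptotically under random-matrix designs (Patil & Du, 2023). These are the closest results. To our knowledge, no earlier theorem gives a finite-sample comparison for each example, for ordinary subsampling, with no distributional model for the inputs.

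Our tools have known relatives. Lemma A.1 is related to the Jensen bound of Opper & Vivarelli (1998) and the resolvent bounds of Mourtada & Rosasco (2022). Replacing observations one at a time is the standard way to compare product channels (Polyanskiy & Wu, 2017; Makur & Polyanskiy, 2018), and Lemma A.2 is an instance of it. The process in Theorem 4.5 is stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Integrating a squared gap over scales is the square-function idea of Littlewood–Paley theory.

## 4 TRAINING TIME AND MEMORIZATION

### 4.1 Two Curves for One Example

Consider a cluster of $s$ examples with a common label and pairwise inner products $1/2$, orthogonal to the rest of the data. Gradient flow reduces their residual as $e^{-t(s+1)/2}$. A subsample misses all the companions of a given member with probability $(1-p)^{s-1}$. So the cluster is learned at $t\approx1/s$, and its members stop being memorized at $p\approx1/s$.

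General features overlap, and the eigenvectors of a subsample need not resemble those of the full data. We show that the correspondence survives. Throughout, $t$ and $p$ are matched by
$$t=\frac p{1-p}.$$
The **disagreement** of example $i$ is
$$\mathcal D_i=\int_0^1\mathbb E\big[(f_t(i)-g_p(i))^2\big]\,\frac{dp}{p}.\tag{1}$$
Both curves use the same labels, and the expectation is over the labels and the subsample. Sample sizes from $1$ to $n$ have total measure $\log n$. Two curves that stay a constant apart therefore have disagreement of order at least $\log n$.

### 4.2 Theoretical Analysis

#### 4.2.1 Gradient Flow

**Theorem 4.1 (Training time matches sample size).** *If the features are $\rho$-distinct and the labels are $B$-typical, then every example satisfies*
$$\mathcal D_i\le A_i:=BK_{ii}\big(1.08+\log(1/\rho)\big).\tag{2}$$

**Sketch of Proof.** Fitting one example exactly with probability $p$ has the same average effect as giving it a ridge weight between $t$ and $t/\rho$. Making this exchange for each example traps the expected subsample projection between two resolvents of $H$. Since a projection equals its square, its mean also controls its second moment. Each eigenvalue then contributes the same amount to the resulting bound on (1), wherever it lies. See Appendix B.1.

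**Interpreting Theory.** The sample sizes at which the mean squared gap exceeds $\varepsilon$ have logarithmic length at most $A_i/\varepsilon$, however large the dataset is. The bound holds for each fixed example, so it also covers arbitrarily rare subpopulations.

The proof locates the exceptional sizes. If $K$ has eigenvalues $\mu_a$ and unit eigenvectors $u_a$, then
$$(1-p)\,\mathbb E(f_t(i)-g_p(i))^2\le3B\sum_a\mu_au_a(i)^2\min\Big\{1,\frac{t\mu_a}{\rho},\frac1{t\mu_a}\Big\}.\tag{3}$$
The curves separate only around times at which a substantial part of that example is being learned.

#### 4.2.2 Learning Time, CSL and Memorization

An example can be learned and forgotten repeatedly, so we measure learning time cumulatively. For labels $\pm1$ and a margin level $\beta$, define
$$\log T_i(\beta)=\int_{1/n}^1\mathbf 1\{y_if_t(i)\le\beta\}\frac{dp}p,\qquad \log N_i(\beta)=\int_{1/n}^1\Pr_S[y_ig_p(i)\le\beta]\frac{dp}p.$$
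If the training margin crosses $\beta$ once, upward, at a time $t$ in this range, then $T_i(\beta)=nt/(1+t)$. Likewise $N_i(\beta)$ is the sample size needed to predict the example without seeing it.

**Theorem 4.2 (Learning dynamics measure memorization).** *Assume the hypotheses of Theorem 4.1, and in (b) and (c) assume labels $\pm1$. For every example $i$, every $\beta$ and every $\delta>0$:*

*(a)*
$$\mathbb E\int_0^1\Big(\sqrt{\mathrm{CSL}_i(t)/t}-\sqrt{\mathrm{HL}_p(i)}\Big)^2\frac{dp}p\le BK_{ii}\big(1.24+\log(1/\rho)\big).$$

*(b)*
$$\mathbb E\int_0^1\big|\mathrm{mem}_p(i)-\mathbf 1\{y_if_t(i)\le0\}\big|\;\mathbf 1\{|f_t(i)|\ge\delta\}\,\frac{dp}p\le \frac{A_i}{\delta^2}.$$

*(c) $\mathbb E[\log T_i(\beta)-\log N_i(\beta+\delta)]_+\le A_i/\delta^2$, and the same holds with $T_i$ and $N_i$ exchanged.*

**Sketch of Proof.** Part (a) compares the subsample with the training run at a uniformly random earlier time. Parts (b) and (c) are Markov's inequality. See Appendix B.2.

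**Interpreting Theory.** Part (a) says what CSL measures: at most scales, the mean loss up to time $t$ is the held-out loss at the matching sample size. Part (b) says that, away from the decision boundary and at most scales, an example is memorized exactly when the full run has not yet learned it. Scores are then close to $0$ or $1$, which is consistent with the bimodality observed by Lukasik et al. (2023). Part (c) says that, up to the margin slack $\delta$, learning time and sample complexity agree within a factor that is bounded in probability.

#### 4.2.3 Neural Networks and SGD

Consider a fully connected ReLU network with $L\ge1$ hidden layers in the infinite-width tangent kernel limit (Jacot et al., 2018; Lee et al., 2019). An input $z$ on the unit sphere is presented as $(z,1)/\sqrt2$. Time is scaled so that $K_{ii}=1$, and all runs share one random initial function.

**Theorem 4.3 (Wide ReLU networks).** *Take any $n\ge3$ inputs on the unit sphere, in any dimension, with pairwise distances at least $\Delta$. Let the labels be the signs of an independent, infinitely wide random ReLU teacher with fewer than $L$ hidden layers, each flipped independently with probability $\varepsilon$. Under square-loss training, every example satisfies*
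$$\mathcal D_i\le C_L\Big(1+\frac{\varepsilon\sqrt{\log n}}\Delta\Big)\log\frac{3\log n}\Delta,$$
*where $C_L$ depends only on $L$. Theorem 4.2 holds with this bound in place of its constants.*

**Sketch of Proof.** The tangent kernel dominates a multiple of the covariance of the teacher's signs. Its high-degree terms give $\rho\ge c_L\Delta/\sqrt{\log n}$. See Appendix B.3.

**Interpreting Theory.** For fixed depth and separation, the disagreement is $O(\log\log n)$ with clean labels and $o(\log n)$ with noisy labels. So the curves agree on all but a vanishing fraction of scales.

**Theorem 4.4 (Other training dynamics).** *Assume the hypotheses of Theorem 4.1, and keep the held-out curve unchanged.*

*(a) Replace the training curve by SGD with step $\eta\le1$, in which each example is visited at independent Poisson times of rate $1/\eta$. Then the integral (1), restricted to $p\ge1/n$, is at most $A_i+\frac\eta2BK_{ii}\log n$.*

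*(b) Replace it by a solution of $\dot f=K_t(y-f)$ with $f_0=0$, where $K_t$ may depend on the labels and $\Lambda^{-1}K\preceq K_t\preceq\Lambda K$. Then*
$$\frac1n\sum_i\mathcal D_i\le2B\big((1+\sqrt\Lambda)^2+1.08+\log(1/\rho)\big).$$

**Sketch of Proof.** SGD is gradient flow plus a filtered martingale. Part (b) follows from energy dissipation and Hardy's inequality. See Appendix B.4.

#### 4.2.4 Arbitrary Teachers

Now let $y\in\{\pm1\}^n$ have any law $\pi$, such as the labels of a random network of any architecture. The held-out curve becomes the Bayes prediction $g_p(i)=\mathbb E[y_i\mid S_p,\,y_{S_p\setminus\{i\}}]$.

The training run uses all examples, with Gaussian noise injected into the labels. It reads them through $Y(t)=ty+W(t)$, where $W$ is standard Brownian motion in $\mathbb R^n$. Let $f_t$ be the mean of the exponential-weights distribution $\pi_t(h)\propto\pi(h)e^{\langle h,Y(t)\rangle}$. Then $f_t=\mathbb E[y\mid Y(t)]$, and
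$$df_t=\mathrm{Cov}(\pi_t)\,\big((y-f_t)\,dt+dW(t)\big).$$
This is noisy gradient flow with a kernel that adapts to the labels. It is an idealization, and it need not be efficiently computable.

**Theorem 4.5 (The law for arbitrary teachers).**

*(a) If $\mathrm{Var}(y_j\mid y_{-j})\ge\rho$ almost surely for all $j$, then these two curves satisfy $\mathcal D_i\le4\log(26/\rho)$ for every $i$.*

*(b) For any $\pi$, let $\hat y_i$ be computed from $(Y(s))_{s\le t}$ and independent randomness. With $q=1-e^{-t}$,*
$$\mathbb E(y_i-\hat y_i)^2\;\ge\;\mathbb E(y_i-f_t(i))^2\;\ge\; e^{-t}\,\mathbb E\,\mathrm{HL}_q(i).$$

**Sketch of Proof.** Compare both learners with a third that receives both sources of information. All three errors lie between the errors of the training run at times $t/2$ and $6.5t/\rho$. Orthogonality of conditional expectations turns nearly equal errors into nearly equal predictions. See Appendix B.5.

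**Interpreting Theory.** Any teacher followed by independent flips at rate $\varepsilon$ satisfies (a) with $\rho=4\varepsilon(1-\varepsilon)$. So the law is not special to linear models. Part (b) applies to any network trained with this injected noise, under square or cross-entropy loss, because both gradients are affine in the labels. For $t\ll1$, an example that cannot be predicted from a fraction $t$ of the data cannot be learned by time $t$.

**Remark on Assumptions.** The results for ordinary gradient descent use square loss, and their held-out curve is a kernel interpolant. We do not prove the law for cross-entropy training of general finite networks. Distinctness excludes exact duplicates. The law resolves sample size only up to a constant factor, so at one prescribed rate, such as $p=0.7$, the applicable guarantee is (3).

**Key Theory Takeaways.** Under the stated hypotheses: (1) an example's training curve and held-out curve agree at most scales; (2) its learning time measures its sample complexity; (3) its running mean loss measures its held-out loss.

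## 5 TESTING THE HYPOTHESES

We test each hypothesis on an explicit dataset, in the setting of Section 2. The proofs are in Appendix C.

### 5.1 Distinctness

**Theorem 5.1 (The leading term is optimal).** *As $\rho\to0$, there are $\rho$-distinct features with $K_{11}=1$ for which $y\sim N(0,K)$ gives $\mathcal D_1\ge(1-o(1))\log(1/\rho)$.*

**Takeaways.** Interpolation can extract a faint feature from a few examples, while gradient flow needs a long time to amplify it.

### 5.2 Arbitrary Labels

**Theorem 5.2 (Totals agree, rankings need not).**

*(a) For $\rho$-distinct features, every $y\in\mathbb R^n$ and every $p<1$,*
$$\rho\sum_i\mathrm{CSL}_i(t)\;\le\;\int_0^p\sum_i\mathrm{HL}_q(i)\,dq\;\le\;\frac2\rho\sum_i\mathrm{CSL}_i(t).$$

*(b) For all large $n$ divisible by $3$, there is a dataset with unit-norm, $\frac9{25}$-distinct features and labels $\pm1$, split into groups $\mathsf A$ and $\mathsf B$, such that:*

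- *For all $3/n\le t\le1/10$, gradient flow classifies all of $\mathsf A$ correctly and all of $\mathsf B$ incorrectly.*
- *For all $p\in(0,1]$, $\mathrm{mem}_p\ge1-C/(pn)$ on $\mathsf A$ and $\mathrm{mem}_p\le C/(pn)$ on $\mathsf B$, where $C$ is an absolute constant.*

**Takeaways.** Early in training, gradient flow weights all examples equally. Interpolation gives less weight to examples that are cheap to fit individually. Labels aligned with this difference can make learning speed rank the two groups backwards, even in a linear model. A general theory of such proxies therefore needs a hypothesis that excludes this case.

## 6 CONCLUSION

For distinct features and typical labels, a single square-loss run reveals, at most scales, how much data each example needs. This gives learning time and CSL a precise meaning as measures of subsampled memorization. A similar law holds for ideal Bayesian learners with arbitrary noisy teachers, and the per-example law fails for adversarial labels. It remains open which feature-learning networks satisfy it under ordinary cross-entropy training.

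## REFERENCES

A. Ali, J. Z. Kolter, R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.

Anonymous. Memorization and the orders of loss: A learning dynamics perspective. Manuscript under review, n.d.

A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.

B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.

M. Dereziński, F. Liang, M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020.

V. Dorseuil, J. Atif, O. Cappé. Assessing per-sample membership inference vulnerability without retraining. arXiv:2602.15919, 2026.

A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

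V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

V. Feldman, C. Zhang. What neural networks memorize and why. *NeurIPS*, 2020.

N. Ghosh, S. Mei, B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. *ICLR*, 2022.

A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.

Z. Jiang, C. Zhang, K. Talwar, M. Mozer. Characterizing structural regularities of labeled data in overparameterized models. *ICML*, 2021.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

M. Lukasik et al. What do larger image classifiers memorise? arXiv:2310.05337, 2023.

A. Makur, Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 2018.

J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.

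P. Nakkiran, B. Neyshabur, H. Sedghi. The deep bootstrap framework. *ICLR*, 2021.

Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.

M. Opper, F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NIPS*, 1998.

P. Patil, J.-H. Du. Generalized equivalences between subsampling and ridge regularization. *NeurIPS*, 2023.

Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

D. Ravikumar, E. Soufleri, A. Hashemi, K. Roy. Towards memorization estimation: Fast, formal and free. *ICML*, 2025.

S. Sule et al. Loss curvature as a sampling-free proxy for memorization in diffusion models. arXiv:2610.19042, 2026.

# APPENDIX

## A EXCHANGING ONE EXAMPLE AT A TIME

We work in the span of the features, where $H$ is invertible. Let $\Pi_S$ be the orthogonal projection onto the complement of $\mathrm{span}\{x_j:j\in S\}$. Put $M_t=(I+tH)^{-1}$.

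**Lemma A.1 (Linear exchange).** *For $\rho$-distinct features, $M_{t/\rho}\preceq\mathbb E\,\Pi_{S_p}\preceq M_t$.*

**Proof.** For $\tau\in[0,\infty]^n$ let $R(\tau)=(I+\sum_j\tau_jx_jx_j^\top)^{-1}$, with infinite weights understood as limits. This matrix decreases in each weight. It equals $\Pi_S$ when $\tau$ is infinite on $S$ and zero elsewhere.

Fix all weights except $\tau_j$. Let $R_0$ be the value at $\tau_j=0$, and let $v=x_j^\top R_0x_j$. Since $\Pi_{[n]\setminus\{j\}}\preceq R_0\preceq I$, we have $\rho\le v\le1$. The Sherman–Morrison formula gives
$$R(\tau)=R_0-\frac{\tau_j}{1+\tau_jv}\,R_0x_jx_j^\top R_0.$$
If $\tau_j=\infty$ with probability $p$ and $\tau_j=0$ otherwise, the coefficient has mean $p/v$. This equals its value at $\tau_j=t/v$, which lies in $[t,t/\rho]$.

So replacing the random weight by $t$ increases $\mathbb ER$, and replacing it by $t/\rho$ decreases $\mathbb ER$, whatever the other weights are. The weights are independent, so we can replace them one after another. ∎

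**Lemma A.2 (Binary exchange).** *Let $y\in\{\pm1\}^n$ be random, with its coordinates observed through independent channels. Fix $j$, let $O$ be the observations of the other coordinates, and let $v=\mathrm{Var}(y_j\mid O)$. Call $\mathbb E[\mathrm{Var}(y_j\mid O,O_j)\mid O]$ the variance left by the observation $O_j$ of $y_j$.*

*(i) Replacing channel $j$ by one that almost surely leaves at least as much variance cannot reduce the Bayes squared error for any $y_i$.*

*(ii) Revealing $y_j$ with probability $p$ leaves $(1-p)v$. Observing $Y_j(\tau)$ leaves between $e^{-\tau}v$ and $v/(1+\tau v)$.*

**Proof.** Since $y_j$ is binary, $\mathbb E[y_i\mid O,y_j]=a+by_j$, with $a$ and $b$ depending on $O$. Given $(O,y_j)$, the observation $O_j$ is independent of $y_i$. Hence
$$\mathbb E[\mathrm{Var}(y_i\mid O,O_j)\mid O]=\mathbb E[\mathrm{Var}(y_i\mid O,y_j)\mid O]+b^2\,\mathbb E[\mathrm{Var}(y_j\mid O,O_j)\mid O].$$
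This proves (i).

The first claim of (ii) is immediate. The upper bound is the error of the best affine estimator. For the lower bound, condition on $O$ and let $m_\tau$ be the posterior mean of $y_j$. The filtering equation reads $dm=(1-m^2)\,d\widetilde W$ for a Brownian motion $\widetilde W$. Therefore
$$\frac d{d\tau}\mathbb E(1-m^2)=-\mathbb E(1-m^2)^2\ge-\mathbb E(1-m^2),$$
and $\mathbb E(1-m_\tau^2)\ge e^{-\tau}v$. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.1

**Assumptions:** $\rho$-distinct features and $B$-typical labels.

**Proof.** We compare the subsample with training time $\lambda t$ for any $\lambda>0$. The theorem is the case $\lambda=1$.

Let $w^*=X^\top K^{-1}y$. Then $Xw^*=y$ and $\mathbb E[w^*w^{*\top}]\preceq BI$. Put $x=x_i$ and $G=e^{-\lambda tH}$. We have
$$f_{\lambda t}(i)=x^\top(I-G)w^*,\qquad g_p(i)=x^\top(I-\Pi_{S_p\setminus\{i\}})w^*.$$
The event $i\notin S_p$ has probability $1-p$ and is independent of $S_p\setminus\{i\}$. Hence
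$$(1-p)\,\mathbb E(f_{\lambda t}(i)-g_p(i))^2\le B\,\mathbb E\|(\Pi_{S_p}-G)x\|^2.\tag{4}$$

Write $\mathbb E\Pi_{S_p}=M_t-E$ and $D=M_t-M_{t/\rho}$. Lemma A.1 says that $0\preceq E\preceq D$. Since $\Pi_S^2=\Pi_S$,
$$\mathbb E\|(\Pi_{S_p}-G)x\|^2=x^\top(M_t-2M_tG+G^2)x+x^\top E(2G-I)x.$$
The matrix $U=2G-I$ is a symmetric contraction that commutes with $D$. By Cauchy–Schwarz for the form $E$,
$$|x^\top EUx|\le(x^\top Dx)^{1/2}(x^\top UDUx)^{1/2}\le x^\top Dx.$$
So the right side of (4) is at most $B\,x^\top(h_\lambda+d)(tH)\,x$, where
$$h_\lambda(u)=\frac{1-2e^{-\lambda u}}{1+u}+e^{-2\lambda u},\qquad d(u)=\frac1{1+u}-\frac1{1+u/\rho}.$$

Integrate against $dt/t$. On the left, $(1-p)\,dt/t=dp/p$. On the right, the substitution $u=t\mu$ gives the same integral for every eigenvalue $\mu$. Frullani's formula gives $\int_0^\infty d(u)\,du/u=\log(1/\rho)$. Therefore
$$\int_0^1\mathbb E(f_{\lambda t}(i)-g_p(i))^2\frac{dp}p\le BK_{ii}\big(c(\lambda)+\log(1/\rho)\big),\qquad c(\lambda)=\int_0^\infty h_\lambda(u)\frac{du}u.\tag{5}$$

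To evaluate $c$, split
$$h_\lambda(u)=\Big(\frac1{1+u}-e^{-\lambda u}\Big)+\big(e^{-2\lambda u}-e^{-\lambda u}\big)+\frac{2ue^{-\lambda u}}{1+u}.$$
Use $\int_0^\infty\big((1+u)^{-1}-e^{-u}\big)\,du/u=\gamma=0.5772\ldots$ and Frullani's formula. This gives
$$c(\lambda)=\gamma+\log\lambda-\log2+2\int_0^\infty\frac{e^{-\lambda u}}{1+u}\,du.\tag{6}$$
At $\lambda=1$ the last integral is the Gompertz constant $\gamma'=0.5963\ldots$. So $c(1)=1.0767\ldots<1.08$, which proves (2).

For (3), put $m=1/(1+u)$. Then $h_1=(m-e^{-u})^2+m(1-m)$. Since $2m-1\le e^{-u}\le m$, we have $0\le m-e^{-u}\le\min\{m,1-m\}$, and so $h_1\le2m(1-m)$. Both $m(1-m)$ and $d(u)$ are at most $\min\{1,u/\rho,1/u\}$. Finally, $x_i$ has squared component $\mu_au_a(i)^2$ along the corresponding eigenvector of $H$. ∎

### B.2 Proof of Theorem 4.2

**Assumptions:** those of Theorem 4.1, with labels $\pm1$ in (b) and (c).

**Proof.** (a) Fix the labels and let $\lambda$ be uniform on $(0,1)$. The two square roots are the norms of $y_i-f_{\lambda t}(i)$ and $y_i-g_p(i)$ in $L^2(\lambda,S_p)$. By the triangle inequality, their squared difference is at most $\mathbb E_{\lambda,S}(f_{\lambda t}(i)-g_p(i))^2$.

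Now average (5) over $\lambda$. Since $\int_0^\infty\frac{1-e^{-u}}{u(1+u)}\,du=\gamma+\gamma'$, equation (6) gives
$$\int_0^1c(\lambda)\,d\lambda=3\gamma+2\gamma'-1-\log2<1.24.$$

(b) Write $f=f_t(i)$ and $g=g_p(i)$. If $|f|\ge\delta$ and exactly one of $y_if$ and $y_ig$ is nonpositive, then $(f-g)^2\ge\delta^2$. So the integrand is at most $\mathbb E_S(f-g)^2/\delta^2$. Apply (2).

(c) We have $\mathbf 1\{y_if\le\beta\}\le\mathbf 1\{y_ig\le\beta+\delta\}+(f-g)^2/\delta^2$, and the same with $f$ and $g$ exchanged. Average over $S_p$, integrate, take the positive part, and apply (2). ∎

### B.3 Proof of Theorem 4.3

**Assumptions:** unit inputs $z_i$ with separation $\Delta$, and a teacher with $l<L$ hidden layers.

**Proof.** We use the standard form of the infinite-width limit (Jacot et al., 2018; Lee et al., 2019; Bietti & Mairal, 2019). Let
$$\kappa_0(u)=\frac12+\frac{\arcsin u}\pi,\qquad\kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi.$$
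Both have nonnegative Taylor coefficients. Set $\Sigma^0_{ij}=\Theta^0_{ij}=(1+\langle z_i,z_j\rangle)/2$. With entrywise operations, define
$$\Sigma^{k+1}=\kappa_1(\Sigma^k),\qquad\Theta^{k+1}=\Theta^k\circ\kappa_0(\Sigma^k)+\Sigma^{k+1}.$$
The teacher's outputs have law $N(0,\Sigma^l)$, and the student's initial outputs $\xi$ have law $N(0,\Sigma^L)$. The student's prediction is $\xi$ plus the kernel prediction for labels $y-\xi$, with $K=\Theta^L/(L+1)$. It suffices to find $\rho$ and $B$ for these labels.

Let $J$ be the all-ones matrix. We have $\Theta^0\succeq J/2$ and $\kappa_0(\Sigma^k)\succeq J/2$. The Schur product theorem gives $\Theta^{k+1}\succeq\Theta^k/2$, and hence $\Theta^k\succeq2^{-k-1}J$. Then $\Theta^{k+1}\succeq2^{-k-1}\kappa_0(\Sigma^k)$, and so
$$\Theta^L\succeq2^{-L}\kappa_0(\Sigma^k)\qquad(0\le k<L).\tag{7}$$

*Distinctness.* We use the usual Hadamard-power argument (see Nguyen et al., 2021). The off-diagonal entries of $\Sigma^0$ lie in $[0,1-\Delta^2/4]$. For $r\ge R=4\Delta^{-2}\log(2n)$, diagonal dominance gives $(\Sigma^0)^{\circ r}\succeq I/2$. The odd Taylor coefficients of $\kappa_0$ are of order $r^{-3/2}$, so those beyond $R$ sum to at least $c/\sqrt R$. By (7), $K\succeq\rho I$ with $\rho=c_L\Delta/\sqrt{\log n}$.

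*Typicality.* The teacher's signs have second moment $\frac2\pi\arcsin\Sigma^l=2\kappa_0(\Sigma^l)-J$. By (7), this is at most $2^{L+1}\Theta^L$. Flips multiply it by $(1-2\varepsilon)^2$ and add at most $4\varepsilon I$. Also $\Sigma^L\preceq\Theta^L$. So $y-\xi$ is $B$-typical with
$$B=(L+1)(2^{L+1}+1)+4\varepsilon/\rho.$$

Apply Theorem 4.1. The proof of Theorem 4.2 uses only the gap between the two curves, in which $\xi$ cancels, so it applies as well. ∎

### B.4 Proof of Theorem 4.4

**Assumptions:** those of Theorem 4.1.

**Proof.** (a) A visit to example $j$ adds $\eta r_jx_j$ to $w$, where $r_j=y_j-\langle w,x_j\rangle$. It multiplies $w^*-w$ by the contraction $I-\eta x_jx_j^\top$. The visits are independent of the labels, so $\mathbb Er_j(s)^2\le B$ at all times.

We have $dw=H(w^*-w)\,ds+dZ$, where $Z$ is a martingale with predictable covariation $\eta\sum_jr_j^2x_jx_j^\top ds$. The deviation from gradient flow at $x_i$ is $\int_0^tx_i^\top e^{-(t-s)H}dZ_s$. It has mean zero given the labels and the subsample. Its second moment is at most
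$$\eta B\int_0^tx_i^\top He^{-2(t-s)H}x_i\,ds\le\frac\eta2BK_{ii}.$$
Add this to the integrand of (1) on $[1/n,1]$.

(b) Let $r=y-f$ and $\|a\|_K^2=a^\top Ka$. From $\frac d{dt}\|r\|^2=-2r^\top K_tr$ we get $\int_0^\infty r^\top K_tr\,dt\le\|y\|^2/2$. Both $\|r\|_K^2$ and $\|\dot f\|^2_{K^{-1}}$ are at most $\Lambda\,r^\top K_tr$. With Hardy's inequality this yields
$$\int_0^\infty\|r\|_K^2\,dt\le\frac\Lambda2\|y\|^2,\qquad\int_0^\infty\frac{\|f\|^2_{K^{-1}}}{t^2}\,dt\le2\Lambda\|y\|^2.$$
The fixed-kernel flow $\bar f$, with residual $\bar r$, satisfies the same bounds with $\Lambda=1$. Moreover,
$$\|f-\bar f\|^2=\langle\bar r-r,\,f-\bar f\rangle\le\|\bar r-r\|_K\,\|f-\bar f\|_{K^{-1}}.$$
Cauchy–Schwarz gives $\int_0^\infty\|f-\bar f\|^2\,dt/t\le(1+\sqrt\Lambda)^2\|y\|^2$. Conclude using $\mathbb E\|y\|^2\le Bn$, $dp/p\le dt/t$, the inequality $(a+b)^2\le2a^2+2b^2$, and (2). ∎

### B.5 Proof of Theorem 4.5

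**Assumptions:** binary labels, and in (a) conditional variances at least $\rho$.

**Proof.** Fix $i$. Let $e_Y(t)$, $e_S(t)$ and $e_{YS}(t)$ be the Bayes squared errors for $y_i$ given $Y(t)$, given $(S_p,y_{S_p})$, and given both. Here $S_p$ may contain $i$. The function $e_Y$ is nonincreasing and takes values in $[0,1]$.

(a) In Lemma A.2 we always have $v\ge\rho$, by the law of total variance. Let $t\le1$.

Subsampling leaves variance $v/(1+t)\le e^{-t/2}v$, which is at most what $Y_j(t/2)$ leaves. Replacing channels one at a time gives $e_S(t)\le e_Y(t/2)$.

The two observations together leave at least $e^{-t}v/(1+t)\ge e^{-2t}v$. Observing $Y_j(6.5t/\rho)$ leaves at most $v/(1+6.5t)\le e^{-2t}v$. Hence $e_{YS}(t)\ge e_Y(6.5t/\rho)$.

Let $\tilde g$ and $m$ be the posterior means of $y_i$ given the subsample and given both observations. By orthogonality,
$$\mathbb E(m-f_t(i))^2=e_Y(t)-e_{YS}(t),\qquad\mathbb E(m-\tilde g)^2=e_S(t)-e_{YS}(t).$$
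Since $\tilde g=g_p(i)$ when $i\notin S_p$,
$$(1-p)\,\mathbb E(f_t(i)-g_p(i))^2\le\mathbb E(f_t(i)-\tilde g)^2\le4\big(e_Y(t/2)-e_Y(6.5t/\rho)\big).$$
Integrate against $dt/t$. By Frullani's formula, the range $p\le1/2$ contributes at most $4\log(13/\rho)$ to $\mathcal D_i$. Both predictions lie in $[-1,1]$, so the range $p>1/2$ contributes at most $4\log2$.

(b) The endpoint $Y(t)$ is sufficient for $y$ given the path up to time $t$. So every such $\hat y_i$ has error at least $e_Y(t)$. Observing $Y_j(t)$ leaves at least $e^{-t}v=(1-q)v$. By Lemma A.2, $e_Y(t)$ is at least the Bayes error from $S_q$, which equals $(1-q)\,\mathbb E\,\mathrm{HL}_q(i)$. ∎

## C PROOFS FOR SECTION 5

Let $u,e_1,\dots,e_n$ be orthonormal.

### C.1 Proof of Theorem 5.1

Take $\rho\le1/2$ and $n=\lfloor1/\rho\rfloor$. Let
$$x_1=\sqrt{1-\rho}\,u+\sqrt\rho\,e_1,\qquad x_j=\sqrt\rho\,(u+e_j)\quad(j\ge2).$$
These features are $\rho$-distinct, and $\|H\|\le\mathrm{tr}\,K\le3$. The vector $w^*$ is standard Gaussian on their span, so $\mathbb Ef_t(1)^2\le9t^2$.

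The projection of $u$ onto the span of $k$ of the vectors $x_j$ with $j\ge2$ has squared norm $k/(k+1)$. For $k\sim\mathrm{Bin}(n-1,p)$ we have $\mathbb E[1/(k+1)]\le1/(np)$. Hence
$$\mathbb Eg_p(1)^2\ge(1-\rho)\big(1-1/(np)\big).$$
Put $b=\log(1/\rho)$. By the triangle inequality in $L^2$, the mean squared gap is at least $1-o(1)$ uniformly on $b/n\le p\le1/b$. This interval has logarithmic length $(1-o(1))\log(1/\rho)$. ∎

### C.2 Proof of Theorem 5.2

(a) Define
$$\Psi(t)=t\,y^\top(I+tK)^{-1}y=w^{*\top}(I-M_t)w^*,\qquad V(p)=\mathbb E_S\|(I-\Pi_{S_p})w^*\|^2.$$
Lemma A.1 gives $\Psi(t)\le V(p)\le\Psi(t/\rho)\le\Psi(t)/\rho$.

Adding example $j$ to $S_p\setminus\{j\}$ increases the squared norm of the interpolant by $(y_j-g_p(j))^2/v_j$, where $v_j=x_j^\top\Pi_{S_p\setminus\{j\}}x_j\in[\rho,1]$. Differentiating the product measure gives $V'(p)=\sum_j\mathbb E_S[(y_j-g_p(j))^2/v_j]$. Hence
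$$\rho V(p)\le\int_0^p\sum_j\mathrm{HL}_q(j)\,dq\le V(p).$$

Finally, $\sum_i\mathrm{CSL}_i(t)=t\,y^\top\varphi(tK)y$ with $\varphi(s)=(1-e^{-2s})/(2s)$. The inequalities $\frac{1-s}{1+s}\le e^{-2s}\le\frac1{1+s}$ show that $\Psi(t)/2\le\sum_i\mathrm{CSL}_i(t)\le\Psi(t)$. Combining the three bounds proves (a).

(b) Let $n=3m$ and $x_j=a_ju+\sqrt{\chi_j}\,e_j$, with $\chi_j=1-a_j^2$. Group $\mathsf A$ has $2m$ examples with $a_j=3/5$ and label $+1$. Group $\mathsf B$ has $m$ examples with $a_j=4/5$ and label $-1$. Then $K=aa^\top+\mathrm{diag}(\chi)\succeq\frac9{25}I$.

*Training.* We have $\langle a,y\rangle=2m/5$ and $\|a\|^2=34m/25$. Duhamel's formula gives $\|e^{-tK}-e^{-taa^\top}\|\le16t/25$. By symmetry, the vector $(e^{-tK}-e^{-taa^\top})y$ is constant on each group. Its entries are therefore at most $\sqrt3\cdot16t/25<1.11t$ in absolute value. So
$$f_t(j)\ge\tfrac5{17}\,a_j\big(1-e^{-34mt/25}\big)-1.11t.$$
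For $1/m\le t\le1/10$, the right side exceeds $0.131-0.111>0$. Every example is classified as $+1$.

*Held-out prediction.* With $S=S_p\setminus\{j\}$, the Sherman–Morrison formula gives
$$g_p(j)=a_j\,\frac{\sum_{l\in S}a_ly_l/\chi_l}{1+\sum_{l\in S}a_l^2/\chi_l}.$$
The numerator equals $\frac{15}{16}|S\cap\mathsf A|-\frac{20}9|S\cap\mathsf B|$. Its mean is $-\frac{25}{72}pm+O(p)$ and its variance is $O(pm)$. By Chebyshev's inequality, it is negative with probability at least $1-C/(pn)$. On this event the held-out prediction is wrong if $j\in\mathsf A$ and correct if $j\in\mathsf B$. ∎
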